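\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{construction}{Construction}

\begin{document}
\title{Nonlinear Codes That Merge Cheaply in Every Order\\ Are Piecewise Abelian Checksums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear merge conversion can be carried out in stages, in any order, by adding partial syndromes. Nonlinear conversions can use other operations, such as quasigroups, when the order is prescribed. This paper proves a structure theorem for all conversions that remain cheap in every order. Suppose that any subset of the $t$ initial codewords may be merged first, and that at most $\rho$ symbols of the resulting $q$-ary codeword have to be read afterwards. Then the inputs can be partitioned into $2^{\operatorname{poly}(\rho\log q,\log t)}$ product sets, on each of which the written symbols are a function of a short checksum in a finite abelian group. If $\rho\log q\le t^{o(1)}$, then after $o(t)$ suitable initial codewords are fixed, one checksum of $(1+o(1))\rho$ symbols suffices. For systematic codes over a fixed alphabet whose data symbols can be merged in every order, one short checksum determines the parity of almost all data words. Among such codes with $k$ data symbols and distance $k^{o(1)}$, abelian checksums have asymptotically optimal read cost, up to an $o(k)$ change in $k$. Finally, an MDS code with $r$ parities and $k\ge2r+1$ has read cost $r$ in every order exactly when its parity is a relabelled checksum. For $r\ge2$, this is impossible when $q\equiv2\pmod4$.
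\end{abstract}

\section{Introduction}\label{sec:intro}

Storage clusters keep their data in stripes, each of which is a codeword of an erasure code. The redundancy that a stripe needs varies with the reliability of its devices, and adjusting it saves considerable space \cite{kadekodi}. Maturana and Rashmi introduced convertible codes to make such adjustments inexpensive \cite{maturana}. In the merge regime, $t$ initial codewords become one final codeword. Some symbols stay in place, and the others are written from symbols that are read.

The optimal access cost of linear MDS conversion was determined in \cite{maturana,mukka}. Later work treats bandwidth \cite{bandwidth}, small fields \cite{ramkumar}, unequal initial codes \cite{irregular}, and locality \cite{kong,local}. Gruica, Jany, and Kruglik bounded the cost for arbitrary linear codes by generalized Hamming weights \cite{gruica}.

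Ge, Cai, and Tang extended these bounds to nonlinear codes through the entropy/length profile (ELP) \cite{ge}. They attained the bounds with Hamming codes, where syndromes are added, and with codes of distance two, where parities are multiplied in a nonassociative quasigroup. The second construction raises a structural question that numerical bounds do not answer. Which mechanisms other than addition make a merge cheap?

For one prescribed order of merging there are many, since any quasigroups can be composed. Linear codes offer more, however. Any subset of the stripes can be merged first, and its partial syndrome is all that later stages need. A system can therefore merge stripes as they become eligible, without a schedule fixed at encoding time. We call a conversion with this property \emph{order-free}. The definition involves no algebra. We show that it nevertheless forces addition in an abelian group.

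The closest earlier results are of two kinds. First, a multiary quasigroup that decomposes exactly in sufficiently many ways comes from a group \cite{zaslavsky,cps}. This corresponds to one parity symbol and no excess read cost. Second, streaming algorithms that support deletions or modular updates can, under suitable conditions, be replaced by linear sketches \cite{ganguly,lnw,hly,kp}. There the input space is already a group, and an update can be undone. For deterministic computation of total functions this is the basis of \cite[Theorem 12]{kp}. In a merge, every stripe is used once and nothing is undone, so the group and its inverses must be constructed. A related analytic result is the inverse theorem for the swap norm \cite{bklm}, which gives correlation with a product function after a random restriction. The representations obtained here are exact.

\emph{Scope and contributions:} The codes and the conversion map are arbitrary. As in \cite{ge}, conversions make no errors and the read positions do not depend on the data. We assume that the conversion is $\rho$-order-free (Definition \ref{def:free}), and put $s=\lceil\rho\log_2q\rceil$.
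\begin{itemize}
\item We partition all inputs into $2^{\operatorname{poly}(s,\log t)}$ product sets. On each of them, the written symbols are a function of an abelian checksum of $O(\rho\log(st))$ symbols (Theorem \ref{thm:main}).
\item When $s\le t^{o(1)}$, we show that fixing $o(t)$ suitable initial codewords leaves a single checksum of $(1+o(1))\rho$ symbols. Fixing $t^{\eta}$ of them, for a constant $0<\eta<1$, leaves one of $(1/\eta+o(1))\rho$ symbols, and the factor $1/\eta$ is optimal (Corollary \ref{cor:sharp} and Proposition \ref{prop:tight}).
\item When the initial codes have bounded size, we find one checksum of $\operatorname{poly}(s,\log t,\log(1/\varepsilon))$ symbols that works for all but an $\varepsilon$ fraction of the inputs (Theorem \ref{thm:typical}).
\item For fixed $q$ and distance $k^{o(1)}$, we reduce the asymptotically optimal read cost of order-free systematic codes with $k$ data symbols to that of abelian checksums (Corollary \ref{cor:distance}).
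\item For $k\ge2r+1$, we characterize the MDS codes with $r$ parities that are order-free at the cost $r$ given by the ELP bound, and derive an arithmetic restriction on their alphabets (Corollary \ref{cor:mds}).
\end{itemize}
Table \ref{tab:summary} compares the structural results with the linear case. Our constants are large, and the results other than the last are of asymptotic interest.

\begin{table}[t]
\centering
\caption{Checksums that determine the written symbols of a $\rho$-order-free conversion.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Result & Further assumption & Inputs covered & Checksum symbols\\
\midrule
Linear case & linear conversion & all & number of written symbols\\
Thm. \ref{thm:main} & none & all, in $2^{\operatorname{poly}(s,\log t)}$ pieces & $O(\rho\log(st))$\\
Cor. \ref{cor:sharp} & $s\le t^{o(1)}$ & all, in $2^{o(t)}$ pieces & $(1+o(1))\rho$\\
Thm. \ref{thm:typical} & initial codes of bounded size & a $1-\varepsilon$ fraction & $\operatorname{poly}(s,\log t,\log(1/\varepsilon))$\\
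Cor. \ref{cor:mds} & MDS code, $\rho=r$, $k\ge2r+1$ & all & $r$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Organization:} Section \ref{sec:pre} gives the model. Section \ref{sec:counters} builds integer counters out of initial codewords and turns them into checksums. Section \ref{sec:structure} locates these counters in the inputs and proves the structure theorems. Section \ref{sec:linear} compares the consequences with the linear theory, Section \ref{sec:constructions} gives matching constructions, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}

Write $[t]=\{1,\ldots,t\}$ with $t\ge2$, and let $\mathcal A$ be an alphabet of size $q\ge2$. Logarithms without a subscript, and entropies, are in base two. The maximum norm is denoted by $\|\cdot\|$.

\subsection{Merge Conversion}

We use the model of \cite{ge}. A merge conversion is a bijection $\sigma:\prod_{i=1}^t\mathcal C_{I_i}\to\mathcal C_F$, where the initial codes $\mathcal C_{I_i}$ and the final code $\mathcal C_F$ are arbitrary codes over $\mathcal A$. It has the form
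\begin{equation*}
\sigma(\mathbf c)=(\mathbf c|_{\mathcal U},f(\mathbf c)),
\end{equation*}
where $\mathcal U$ is the set of unchanged coordinates and $f(\mathbf c)$ lists the written symbols. We call $f$ the \emph{write map}. Put $X_i=\mathcal C_{I_i}$, $X_J=\prod_{i\in J}X_i$, and $X=X_{[t]}$. The $i$th initial codeword is $c_i$, and $\mathbf c_J=(c_i)_{i\in J}$.

\begin{definition}\label{def:free}
Let $\rho$ be a positive integer. The conversion is \emph{$\rho$-order-free} if, for every $J\subseteq[t]$, there is a map $h_J:X_J\to\mathcal A^\rho$ such that $h_J(\mathbf c_J)$ and $\mathbf c_{[t]\setminus J}$ determine $f(\mathbf c)$.
\end{definition}

Operationally, the codewords indexed by $J$ are first merged into a codeword of any intermediate code. The value $h_J(\mathbf c_J)$ lists the symbols of that codeword that are later used to obtain $f(\mathbf c)$, including any that are carried into $f(\mathbf c)$ unchanged. The intermediate codes and the merging rules may depend on $J$ in any way.

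A systematic code $\{(\mathbf x,f(\mathbf x)):\mathbf x\in\mathcal A^k\}$ is the case $t=k$ and $X_i=\mathcal A$. We then call the code itself $\rho$-order-free. This means that, however its data are divided into stripes, it can be assembled by keeping the data and reading $\rho$ suitable parities from each stripe.

\subsection{States}

A \emph{partial input} is an element $u\in X_J$, and $J$ is its domain. We write $uw$ for the union of partial inputs with disjoint domains. For $u,v\in X_J$, put
\begin{equation*}
u\sim v\quad\Longleftrightarrow\quad f(uw)=f(vw)\ \text{ for all }w\in X_{[t]\setminus J}.
\end{equation*}
The equivalence classes are the \emph{states} on $J$. Let $S(f)$ be the largest number of states on any $J$. The conversion is $\rho$-order-free if and only if $S(f)\le q^\rho$. We repeatedly use the fact that $u\sim v$ implies $uw\sim vw$ for every $w$ with a disjoint domain.

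In Sections \ref{sec:counters} and \ref{sec:structure}, $f$ may be any map on a product of nonempty finite sets. Fix integers $S\ge\max\{2,S(f)\}$ and $Q\ge2$ such that every single index carries at most $Q$ states. One can always take $Q=S$. Put
\begin{equation}\label{eq:par}
s=\lceil\log S\rceil,\qquad \ell=\lceil\log(tQ^2)\rceil,\qquad D=6s\ell.
\end{equation}

\subsection{Checksums}

\begin{definition}
A \emph{checksum} is a map $\Gamma(\mathbf c)=\sum_{i=1}^tg_i(c_i)$, where $G$ is a finite abelian group and the $g_i:X_i\to G$ are arbitrary. Its length is $\log_q|G|$ symbols. The map $f$ \emph{factors through} $\Gamma$ on $B\subseteq X$ if $\Gamma(\mathbf c)=\Gamma(\mathbf c')$ implies $f(\mathbf c)=f(\mathbf c')$ for all $\mathbf c,\mathbf c'\in B$.
\end{definition}

A \emph{box} is a nonempty product $B=\prod_iB_i$ with $B_i\subseteq X_i$. If $f$ factors through $\Gamma$ on a box, then its restriction to the box has at most $|G|$ states on each $J$, because $\sum_{i\in J}g_i(c_i)$ determines the state. In particular, a linear conversion that writes $r$ symbols is $r$-order-free. Our aim is a converse to this observation.

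We need the following form of the Steinitz lemma.

\begin{lemma}[\cite{steinitz}]\label{lem:steinitz}
Any finite list of vectors in $\mathbb R^n$ with norms at most $L$ and sum zero can be ordered so that every partial sum has norm at most $nL$.
\end{lemma}

\section{From Counters to Checksums}\label{sec:counters}

The plan is to make a few initial codewords act as an integer register. A change in any other initial codeword will be compensated by a small change in the register. If the compensations add up to zero, the register returns to its starting value, and the written symbols are the same as before.

\subsection{Switches and Counters}

A \emph{switch} is an ordered pair $e=(e^0,e^1)$ of partial inputs with the same domain. It is \emph{elementary} if this domain is a single index and $e^0\ne e^1$. A \emph{setting} of switches with disjoint domains puts each switch in position $0$ or $1$, and is identified with the resulting partial input. Its \emph{weight} is the number of switches in position $1$.

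A set $Y$ of elementary switches is \emph{separated} if its members have distinct indices. Such a set \emph{spans} an elementary switch $e$ on another index if
\begin{equation*}
e^0y\sim e^1y'\quad\text{for some settings }y,y'\text{ of }Y.
\end{equation*}
Every separated superset of $Y$ that avoids the index of $e$ then also spans $e$. A sequence of elementary switches \emph{covers} $e$ if it uses the index of $e$, or if those of its terms whose indices occur only once span $e$.

The second part of the next lemma uses the symmetry argument of the sampling lemma in \cite{gw}.

\begin{lemma}\label{lem:span}
\begin{enumerate}
\item In a separated set $Y$, at most $s$ members $e$ are not spanned by $Y\setminus\{e\}$.
\item If $e_1,\ldots,e_m,e$ are independent and identically distributed elementary switches, then $(e_1,\ldots,e_m)$ fails to cover $e$ with probability at most $s/(m+1)$.
\end{enumerate}
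\end{lemma}

\begin{IEEEproof}
Two settings of $Y$ that differ at an unspanned member are inequivalent. If there are $j$ unspanned members, it follows that $2^j\le S$. This proves the first part.

Among any $m+1$ terms, a term with a repeated index is covered by the others. The remaining terms form a separated set. By the first part, at most $s$ terms are not covered by the others. Symmetry gives the second part.
\end{IEEEproof}

\begin{definition}
A \emph{counter of capacity $N$} is a list of $2N+1$ switches with disjoint domains such that any two settings of equal weight are equivalent. The first switch is required to be elementary and is called the \emph{port}. A partial input \emph{contains} the counter if it extends a setting of weight $N$.
\end{definition}

Suppose that $e$ is elementary, that $e,u_1,\ldots,u_{2N}$ have disjoint domains, and that
\begin{equation}\label{eq:clone}
e^0u_j^1\sim e^1u_j^0\qquad(j\in[2N]).
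\end{equation}
Then these switches form a counter. Indeed, exchanging the positions of $e$ and $u_j$ preserves the state, and these exchanges generate all permutations of the positions.

\begin{lemma}\label{lem:exist}
Every separated set $Y$ of size $8Ns+1$ has a setting that contains a counter of capacity $N$ with port in $Y$.
\end{lemma}

\begin{IEEEproof}
Order $Y$ at random. Let $e$ be the first member, and divide the others into $4N$ consecutive groups of size $2s$. By Lemma \ref{lem:span}, each group spans $e$ with probability at least $(s+1)/(2s+1)>1/2$. Hence, for some order, at least $2N$ groups span $e$. Each of them has two settings $u_j^0,u_j^1$ satisfying \eqref{eq:clone}. A setting of weight $N$ of the resulting counter extends to a setting of $Y$.
\end{IEEEproof}

\subsection{An Integer Checksum}

A counter has limited capacity, whereas the number of changes to be compensated can be close to $t$. As in its applications to integer programming \cite{ew}, the Steinitz lemma prevents an overflow.

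\begin{lemma}\label{lem:transport}
Let $K\ge2$ be an integer and $N=2K(D+1)$. Let $z$ be a partial input containing $n\le D$ disjoint counters of capacity $N$, and let $J$ be the complement of its domain. For $i\in J$, let $\emptyset\ne B_i\subseteq X_i$. Suppose that the ports span every elementary switch with both entries in some $B_i$.

Then there are maps $\gamma_i:B_i\to\{0,\pm1\}^n$, depending only on the ports and the sets $B_i$, and a subgroup $\Lambda\subseteq\mathbb Z^n$ with the following properties.
\begin{enumerate}
\item The group $\Lambda$ is generated by vectors of norm at most $2K$, and $\Omega=\{0,\ldots,2K-1\}^n$ meets at most $S$ cosets of $\Lambda$.
\item If $\mathbf c,\mathbf c'\in\prod_{i\in J}B_i$ and $\sum_{i\in J}(\gamma_i(c_i)-\gamma_i(c_i'))\in\Lambda$, then $f(z\mathbf c)=f(z\mathbf c')$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $n=0$, all elements of each $B_i$ are equivalent and the claim is immediate. Assume $n\ge1$. For $v\in\mathbb Z^n$ with $\|v\|\le N$, let $z(v)$ be obtained from $z$ by giving counter $j$ a setting of weight $N+v_j$, for every $j$. The state of $z(v)$ does not depend on the chosen settings, and $z(0)\sim z$.

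We first define $\gamma_i$. Write $y(\alpha)$ for the setting of the ports with positions $\alpha\in\{0,1\}^n$. Fix $b_i\in B_i$. For each $a\in B_i$, choose $\alpha,\alpha'$ with $a\,y(\alpha)\sim b_i\,y(\alpha')$, and put $\gamma_i(a)=\alpha'-\alpha$. If $\|v\|\le N-1$, we can choose $z(v)$ with its ports in positions $\alpha$, since $0\le N+v_j-\alpha_j\le2N$. Thus $a\,z(v)\sim b_i\,z(v+\gamma_i(a))$. Using this twice gives
\begin{equation}\label{eq:move1}
a\,z(v)\sim a'z(v')\quad\text{if }v'=v+\gamma_i(a)-\gamma_i(a')\text{ and }\|v\|,\|v'\|\le N-1.
\end{equation}

We next define $\Lambda$. Consider only the first $2K-1$ switches of each counter. For $w\in\Omega$, let $x(w)$ be their setting in which exactly the first $w_j$ switches of counter $j$ are in position $1$. Let $\Lambda$ be generated by the symmetric set
\begin{equation*}
\mathcal E=\{w'-w:\ w,w'\in\Omega,\ x(w)\sim x(w')\}.
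\end{equation*}
The partial inputs $x(w)$ have a common domain and so lie in at most $S$ states. This proves the first property.

If $\|v\|\le N-2K$ and $w\in\Omega$, we can choose $z(v)$ to extend $x(w)$. Indeed, the other $2N+2-2K$ switches of counter $j$ must then have weight $N+v_j-w_j$, which lies between $1$ and $2N-2K$. Therefore,
\begin{equation}\label{eq:move2}
z(v)\sim z(v+\lambda)\quad\text{if }\lambda\in\mathcal E\text{ and }\|v\|\le N-2K.
\end{equation}

Now let $\mathbf c,\mathbf c'$ be as in the second property. The vectors $\gamma_i(c_i)-\gamma_i(c_i')$, $i\in J$, together with a suitable finite list of elements of $\mathcal E$, have sum zero. All have norm at most $2K$. By Lemma \ref{lem:steinitz}, they can be ordered so that every partial sum has norm at most $2Kn\le N-2K$.

Start from $z(0)\mathbf c$ and process the vectors in this order, with $v$ equal to the current partial sum. For the vector belonging to $i$, use \eqref{eq:move1} to replace $c_i$ by $c_i'$. For an element of $\mathcal E$, use \eqref{eq:move2}. No step changes the value of $f$, and the process ends at $z(0)\mathbf c'$.
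\end{IEEEproof}

\subsection{The Order of the Group}

We now pass from $\mathbb Z^n/\Lambda$ to a small finite group. The use of least coset representatives follows the standard monomial method for sumset growth; see \cite{em}.

\begin{lemma}\label{lem:group}
Let $2\le K\le t$ and $n\le D$, and let $\Lambda\subseteq\mathbb Z^n$ have the first property in Lemma \ref{lem:transport}. There is a subgroup $\Lambda'\supseteq\Lambda$ of $\mathbb Z^n$ such that every vector of $\Lambda'$ with norm at most $2t$ lies in $\Lambda$, and
\begin{equation*}
\log|\mathbb Z^n/\Lambda'|\le\frac{\log(6tD^3)}{\log K}\log S.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Assume $n\ge1$, and let $\mathbf u_1,\ldots,\mathbf u_n$ be the unit vectors. From their images in $V=\mathbb R^n/\operatorname{span}(\Lambda)$, choose a basis of maximum absolute determinant, indexed by $I$. If $V=0$, take $I=\emptyset$. By Cramer's rule, the image of every unit vector has coordinates in $[-1,1]$ in this basis. Put
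\begin{equation*}
M=2tn+1,\qquad \Lambda'=\Lambda+\sum_{j\in I}M\mathbb Z\,\mathbf u_j.
\end{equation*}
A vector of norm at most $2t$ has coordinates of absolute value less than $M$ in $V$. If it equals $\lambda+\sum_{j\in I}Ma_j\mathbf u_j$ with $\lambda\in\Lambda$ and integers $a_j$, then every $a_j$ is zero. This proves the first assertion.

The group $\Lambda'$ contains $n$ linearly independent vectors of norm at most $M$. Rounding coefficients with respect to them shows that every coset has a representative of norm at most $nM/2$. Translating by a constant vector, every coset has a representative in $\{0,\ldots,nM\}^n$. Its coordinate sum is at most $n^2M\le h$, where $h=3tD^3$.

Order $\mathbb Z_{\ge0}^n$ by coordinate sum, breaking ties lexicographically. Let $\mathcal M$ consist of the least nonnegative element of each coset of $\Lambda'$. Then $|\mathcal M|=|\mathbb Z^n/\Lambda'|$ and $\mathcal M\subseteq[0,h]^n$. Also $|\mathcal M\cap\Omega|\le S$. The set $\mathcal M$ is closed downwards: if $0\le u\le v$ coordinatewise and $u'$ precedes $u$ in its coset, then $v-u+u'$ precedes $v$ in its coset.

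If $v\in\mathcal M$ has $j$ entries that are at least $K$, then at least $K^j$ elements of $\mathcal M\cap\Omega$ lie below $v$. Hence $j\le\log S/\log K$. Put $L=\lceil h/K\rceil$, and replace every entry $a\ge K$ of $v$ by
\begin{equation*}
K+\lfloor(a-K)/L\rfloor.
\end{equation*}
This number lies between $K$ and $\min\{a,2K-1\}$. We obtain a map from $\mathcal M$ to $\mathcal M\cap\Omega$ whose fibers have at most $L^{\log S/\log K}$ elements. Consequently,
\begin{equation*}
\log|\mathcal M|\le\log S+\frac{\log S}{\log K}\log L=\frac{\log(KL)}{\log K}\log S.
\end{equation*}
Since $KL\le2h$, the lemma follows.
\end{IEEEproof}

\section{Structure of Order-Free Conversions}\label{sec:structure}

Lemma \ref{lem:exist} produces a counter only for specially chosen initial codewords. To treat every input, we build a decision tree that either finds a counter or narrows the input set until that counter is no longer needed.

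\subsection{Locating Counters}

In this subsection, assume $|X_i|\le Q$ for all $i$. There are then fewer than $2^\ell$ elementary switches.

A \emph{node} consists of a box $B$ and a set of \emph{frozen} indices, at which $B_i$ is a singleton. The root is $X$ with no frozen index. An elementary switch is \emph{live} at a node if its index $i$ is unfrozen and both entries lie in $B_i$.

A \emph{test} specifies a set $H_i\subseteq X_i$ for every unfrozen $i$. It partitions $B$ as follows. The \emph{passing} child consists of the inputs with $c_i\in H_i$ for all unfrozen $i$. For each unfrozen $i$ and $a\notin H_i$, a \emph{failing} child consists of the inputs for which $i$ is the first violating index and $c_i=a$. In that child, $i$ becomes frozen. Empty children are discarded. Every child is a box, and there are at most $tQ+1\le2^\ell$ children.

The potential in the next proof is adapted from the counting of shattered sets in learning theory \cite{abch,ahhm}.

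\begin{lemma}\label{lem:find}
Let $T$ be a set of elementary switches whose indices are unfrozen at a given node. Below this node there is a tree of tests of depth at most $8Ns\ell+1$, each leaf of which has one of the following outcomes.
\begin{enumerate}
\item[(a)] The partial input on the newly frozen indices contains a counter of capacity $N$ with port in $T$.
\item[(b)] No switch in $T$ is live.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $w$ denote the partial input on the newly frozen indices, which is initially empty. Call a separated set $Y\subseteq T$ \emph{safe for $w$} if it avoids the domain of $w$ and, for every setting $y$ of $Y$, the partial input $wy$ contains no counter of capacity $N$ with port in $T$. Let $\Phi(w)$ be the number of safe sets.

By Lemma \ref{lem:exist}, a safe set has at most $8Ns$ members. Thus
\begin{equation*}
\Phi(w)\le(|T|+1)^{8Ns}\le2^{8Ns\ell}.
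\end{equation*}
If $\Phi(w)=0$, then the empty set is not safe, so (a) holds.

Let $e\in T$ have an unfrozen index. A set that is safe for $we^0$ or for $we^1$ is safe for $w$ and does not contain $e$. If $Y$ is safe for both, then $Y\cup\{e\}$ is also safe for $w$. Counting the union and the intersection of the two families gives
\begin{equation}\label{eq:potential}
\Phi(w)\ge\Phi(we^0)+\Phi(we^1).
\end{equation}

As long as $\Phi(w)>0$, apply the test
\begin{equation*}
H_i=\{a\in X_i:\Phi(wa)>\Phi(w)/2\}.
\end{equation*}
By \eqref{eq:potential}, no switch of $T$ has both entries in one $H_i$. Hence the passing child satisfies (b), and we stop there. In a failing child, $\Phi$ is at most half of its previous value. After at most $8Ns\ell+1$ failures it is zero.
\end{IEEEproof}

We now choose the sets $T$ so that few applications of Lemma \ref{lem:find} are needed.

\begin{lemma}\label{lem:tree}
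There is a tree of tests below the root, of depth at most $378Ns^3\ell^2$, with the following property. At every leaf, the partial input on the frozen indices contains at most $D$ disjoint counters of capacity $N$ whose ports together span every live switch.
\end{lemma}

\begin{IEEEproof}
Along each branch we keep a list of retained counters, initially empty. Call a switch \emph{pending} if it is live and is not spanned by the retained ports. A switch that is not pending never becomes pending later. We proceed in phases until no switch is pending.

Put $m=6s$, and let $E$ be the set of pending switches at the start of a phase. For $e_1,\ldots,e_j\in E$, let $p(e_1,\ldots,e_j)$ be the probability that $(e_1,\ldots,e_m)$ does not cover $e$, where $e_{j+1},\ldots,e_m,e$ are independent and uniform in $E$. Lemma \ref{lem:span} gives $p(\emptyset)<1/6$.

Suppose that $e_1,\ldots,e_j$ have been chosen in this phase, with $j<m$. Define
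\begin{equation*}
T=\{e\in E:\ p(e_1,\ldots,e_j,e)\le(1+1/m)\,p(e_1,\ldots,e_j)\}.
\end{equation*}
The average of $p(e_1,\ldots,e_j,e)$ over $e\in E$ is $p(e_1,\ldots,e_j)$. Markov's inequality therefore gives $|T|\ge|E|/(m+1)$. Apply Lemma \ref{lem:find} to the members of $T$ whose indices are unfrozen. In outcome (b), no member of $T$ remains pending, and we end the phase without retaining any of its counters. In outcome (a), let $e_{j+1}$ be the port of the counter found, and continue.

If outcome (a) occurs $m$ times, we retain the $m$ counters and call the phase complete. Each counter lies on indices frozen during its own search, so all retained counters are disjoint. Moreover,
\begin{equation*}
p(e_1,\ldots,e_m)<(1+1/m)^m/6<1/2.
\end{equation*}
A covered switch has a frozen index or is spanned by the retained ports. Thus a complete phase at least halves the number of pending switches.

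Initially there are fewer than $2^\ell$ pending switches. Hence at most $\ell$ phases are complete, and at most $m\ell=D$ counters are retained. Every phase multiplies the number of pending switches by at most $1-1/(m+1)$, so there are at most $(m+1)\ell$ phases. The depth is at most
\begin{equation*}
(m+1)\ell\cdot m\cdot(8Ns\ell+1)\le378Ns^3\ell^2.
\end{equation*}
\end{IEEEproof}

\subsection{A Partition of All Inputs}

We can now prove the main result. The sets $X_i$ may again have any finite sizes.

\begin{theorem}\label{thm:main}
Let $f$ have at most $S$ states on every subset of $[t]$, and let $s,\ell,D$ be as in \eqref{eq:par}. For an integer $2\le K\le t$, put $\Delta=6000Ks^4\ell^3$. Then $X$ has a partition into at most $2^{\ell\Delta}$ boxes with the following properties.
\begin{enumerate}
\item On each box, $f$ factors through a checksum in a finite abelian group $G$ with
\begin{equation}\label{eq:order}
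\log|G|\le\frac{\log(6tD^3)}{\log K}\log S.
\end{equation}
The group and the checksum may depend on the box.
\item One of the boxes satisfies $B_i=X_i$ for all but at most $\Delta$ indices $i$.
\end{enumerate}
In particular, this holds with $S=q^\rho$ for the write map of every $\rho$-order-free conversion.
\end{theorem}

\begin{IEEEproof}
The value $f(\mathbf c)$ depends only on the states of the individual $c_i$. Replace each $X_i$ by its set of states. Boxes and checksums pull back to the original sets, so we may assume $|X_i|\le Q$.

Apply Lemma \ref{lem:tree} with $N=2K(D+1)\le14Ks\ell$. The depth is at most $378\cdot14\,Ks^4\ell^3\le\Delta$. The leaves therefore partition $X$ into at most $2^{\ell\Delta}$ boxes.

At a leaf, apply Lemma \ref{lem:transport} with $z$ equal to the frozen partial input, and then apply Lemma \ref{lem:group}. Take $G=\mathbb Z^n/\Lambda'$. Let $g_i$ be $\gamma_i$ modulo $\Lambda'$ on $B_i$ for unfrozen $i$, and zero otherwise. If two inputs in the box have the same checksum, then $\sum_i(\gamma_i(c_i)-\gamma_i(c_i'))$ lies in $\Lambda'$ and has norm at most $2t$. It therefore lies in $\Lambda$, and the two values of $f$ agree.

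For the second property, call a node full if $B_i=X_i$ at every unfrozen index. The root is full. Consider a test at a full node. If all $H_i$ equal $X_i$, the passing child is full. Otherwise, take the first $i$ with $H_i\ne X_i$ and any $a\in X_i\setminus H_i$. The corresponding failing child is full. Thus some leaf is full, and it has at most $\Delta$ frozen indices.
\end{IEEEproof}

For $K=2$, there are at most $2^{12000s^4\ell^4}$ boxes. This is quasipolynomial in $t$ when $s$ is polylogarithmic. A larger $K$ removes the loss in \eqref{eq:order}.

\begin{corollary}\label{cor:sharp}
Consider $\rho$-order-free conversions with $t\to\infty$ and $\rho\log q\le t^{o(1)}$. The inputs can be partitioned into $2^{o(t)}$ boxes, on each of which the write map factors through a checksum of at most $(1+o(1))\rho$ symbols. One of these boxes restricts at most $6000\,t/(\log t)^2$ initial codewords.
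\end{corollary}

\begin{IEEEproof}
Take $S=Q=q^\rho$ and $K=\lfloor t/(s^4\ell^5)\rfloor$. Then $s,\ell,D\le t^{o(1)}$ and $K=t^{1-o(1)}$, so the ratio in \eqref{eq:order} tends to one. Also $\Delta\le6000t/\ell^2$ and $\ell\ge\log t$.
\end{IEEEproof}

\begin{remark}
Fix the restricted codewords of the last box, and store the checksum with the merged data. Any remaining stripe can then be replaced by subtracting its old term and adding the new one. Thus, after shortening, the ability to merge in every order yields the ability to update, at asymptotically the same checksum length.
\end{remark}

\begin{remark}
Suppose that a deterministic algorithm with $s$ bits of memory computes $f$ from the pairs $(i,c_i)$, each presented once and in an arbitrary order. Then $S(f)\le2^s$. A test can be evaluated by binary search on counts of violations, followed by one query for the state of $c_i$. Hence $f$ is computable from adaptively chosen checksums with $\operatorname{poly}(s,\log t)$ bits in total. In contrast to \cite{ganguly,lnw,kp}, the algorithm need not support deletions, while the resulting sketch is adaptive.
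\end{remark}

\subsection{One Checksum for Almost All Inputs}

When the sets $X_i$ are small, a random input contains counters with ports that can be chosen in advance.

\begin{theorem}\label{thm:typical}
Let $f$ have at most $S$ states on every subset of $[t]$, let $|X_i|\le Q$ for all $i$, and let $0<\varepsilon<1$. There is a checksum $\Gamma$ in a finite abelian group $G$ with
\begin{equation*}
\log|G|=O\bigl(Q^4\log Q\cdot s^3\ell\,(s\ell+\log(1/\varepsilon))\bigr)
\end{equation*}
such that $f$ factors through $\Gamma$ on a union of fibers of $\Gamma$ containing at least $(1-\varepsilon)|X|$ inputs. The implied constant is absolute.
\end{theorem}

\begin{IEEEproof}
Let $\mathbf c$ be uniform in $X$, and put
\begin{equation*}
\mu=4Q^2s,\quad N=4(D+1),\quad L=4N+8\lceil\ln(3D/\varepsilon)\rceil,\quad R=7LD\mu.
\end{equation*}
Say that a set $Z$ of indices \emph{serves} $i\notin Z$ if, for all $a,b\in X_i$, at least half of the $u\in X_Z$ satisfy $au\sim bu'$ for some $u'\in X_Z$.

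First, let $J$ be any set of $\mu$ indices, and let $\Sigma$ be the state of $\mathbf c_J$. Independence gives
\begin{equation*}
\sum_{i\in J}I(c_i;\Sigma)\le H(\Sigma)\le s.
\end{equation*}
Suppose that $J\setminus\{i\}$ does not serve $i$. Then there is $b\in X_i$ such that, with probability at least $1/(2Q)$, no member of $\Sigma$ has entry $b$ at $i$. Therefore,
\begin{equation*}
I(c_i;\Sigma)\ge\frac1{2Q}\log\frac{|X_i|}{|X_i|-1}\ge\frac1{2Q^2}.
\end{equation*}
It follows that $J\setminus\{i\}$ serves $i$ for at least half of the $i\in J$.

Call an index \emph{good} if it is served by $R$ disjoint sets of size $\mu-1$. Within any $2R\mu$ indices, choose at random one index and $2R$ further disjoint sets of that size. On average, at least $R$ of these sets serve the index. Hence fewer than $2R\mu$ indices are not good.

Second, we choose the ports. Start with the set $E$ of all elementary switches on good indices. By Lemma \ref{lem:span}, some sequence of $6s$ members of $E$ covers at least half of $E$. Take as ports its terms whose indices occur only once, delete the covered switches from $E$, and repeat. After at most $\ell$ rounds, $E$ is empty. Let $F$ be the set of all indices used by these sequences. Then $|F|\le D$, the $n\le D$ ports are separated, and they span every elementary switch on a good index outside $F$.

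Assign to each port $3L$ sets of size $\mu-1$ that serve its index, with all assigned sets disjoint from each other and from $F$. This can be done greedily: at most $D+3LD\mu<R$ indices are ever excluded, and each meets at most one of the $R$ available sets. Let $Z^*$ consist of $F$, the assigned sets, and the indices that are not good. Then $|Z^*|=O(LD\mu^2)$.

Third, we find the counters. For a port $(a,b)$ at index $i$, divide its assigned sets into three groups of size $L$. Call a set with content $u$ \emph{successful} if, for some $u'$,
\begin{equation*}
bu\sim au',\qquad au\sim bu',\qquad\text{or}\qquad c_iu\sim au',
\end{equation*}
according as it belongs to the first, second, or third group. Given $\mathbf c_F$, these events are independent and have probability at least $1/2$. By Hoeffding's inequality, a group has fewer than $L/4$ successes with probability at most $\exp(-L/8)\le\varepsilon/(3D)$. Thus, with probability at least $1-\varepsilon$, every group has at least $N$ successes. This event depends only on $\mathbf c_{Z^*}$.

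On this event, one success in the third group lets us change the entry at $i$ to $a$ without changing the state on $Z^*$. Each success in the first group gives a switch $(u,u')$ satisfying \eqref{eq:clone} and standing in position $0$. Each success in the second gives such a switch $(u',u)$ in position $1$. Taking $N$ of each kind, we see that $\mathbf c_{Z^*}$ is equivalent to a partial input containing disjoint counters of capacity $N$ with the chosen ports.

Apply Lemma \ref{lem:transport} with $K=2$ and $B_i=X_i$ for $i\notin Z^*$. The maps $\gamma_i$ do not depend on $\mathbf c$. On the event above, $f(\mathbf c)$ is therefore determined by
\begin{equation*}
\Gamma(\mathbf c)=\Bigl(\mathbf c_{Z^*},\ \sum_{i\notin Z^*}\gamma_i(c_i)\bmod(2t+1)\Bigr).
\end{equation*}
The reduction loses nothing, since the sum has entries in $[-t,t]$. After embedding each $X_i$ in $\mathbb Z_Q$, this is a checksum in $\mathbb Z_Q^{|Z^*|}\times\mathbb Z_{2t+1}^n$, a group of the stated size.
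\end{IEEEproof}

For a $\rho$-order-free systematic code with $k$ data symbols over a fixed alphabet, the checksum has $O(\rho^4\log^2k+\rho^3\log k\log(1/\varepsilon))$ symbols.

\section{Comparison with the Linear Theory}\label{sec:linear}

\subsection{Read Cost at a Given Distance}

Let $\rho_q(k,d)$ be the least $\rho$ for which there is a $\rho$-order-free systematic code with $k$ data symbols and minimum distance at least $d$. Any number of parities is allowed. Let $\beta_q(k,d)$ be the least length of a checksum on $\mathcal A^k$ such that distinct words with equal checksums differ in at least $d$ positions.

\begin{corollary}\label{cor:distance}
For $d\ge2$, we have $\rho_q(k,d)\le\lceil\beta_q(k,d)\rceil$. If $q$ is fixed, $k\to\infty$, and $2\le d\le k^{o(1)}$, then
\begin{equation*}
\beta_q(k,d)\le(1+o(1))\,\rho_q\bigl(k+\lceil k/\log k\rceil,d\bigr).
\end{equation*}
\end{corollary}

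\begin{IEEEproof}
Appending $d$ copies of the checksum to the data proves the first inequality.

For the second, put $t=k+\lceil k/\log k\rceil$ and identify $\mathcal A$ with $\{0,\ldots,q-1\}$. For large $k$, choose a prime $p$ with $q\le t<p\le2t$. By the Vandermonde determinant, the checksum $(\sum_ix_ii^j\bmod p)_{0\le j\le d-2}$ has distance at least $d$. Hence $\rho_q(t,d)\le t^{o(1)}$.

Apply Corollary \ref{cor:sharp} to a code attaining $\rho_q(t,d)$. For large $k$, one box leaves at least $k$ data symbols unrestricted. Keep $k$ of them free and fix the others inside the box. Two distinct data words with equal checksums then have equal parities, so they differ in at least $d$ of the free positions.
\end{IEEEproof}

Thus, at the level of leading terms, whatever nonlinear order-free codes gain over linear ones is already gained by abelian checksums.

\begin{remark}
The checksums in Corollary \ref{cor:distance} cannot be required to be $\mathbb F_q$-linear. Yekhanin gives integer checksums of distance four and length $(1+o(1))\log_qk$. He also shows that, for every prime power $q>2$, linear syndromes need a strictly larger leading coefficient \cite[Section 2]{yekhanin}.
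\end{remark}

\subsection{MDS Codes Attaining the ELP Bound}

Let the final code be MDS with $r$ parities, and let a stripe consist of $k_i\ge r$ data symbols that stay unchanged. The ELP of the final code at $k_i$ equals $k_i-r$. Hence the bound of \cite[Section IV]{ge} requires $r$ reads from that stripe. Every linear MDS code is $r$-order-free. The next theorem shows how little room there is for other codes with this property. Its case $r=1$ is closely related to the quasigroup results in \cite{zaslavsky,cps}.

\begin{theorem}\label{thm:exact}
Let $r\ge1$, $t\ge2r+1$, and $f:X\to P$. Suppose that $f$ takes every value in $P$ whenever any $r$ arguments vary and the others are fixed. Then $S(f)\le|P|$ if and only if $f=\pi\circ\Gamma$ for a checksum $\Gamma$ in an abelian group $G$ and a bijection $\pi:G\to P$.
\end{theorem}

\begin{IEEEproof}
Sufficiency was noted in Section \ref{sec:pre}. Suppose that $S(f)\le|P|$. Choose $o_i\in X_i$ for each $i$, and put $p_0=f(o_1,\ldots,o_t)$.

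For $a\in X_i$, the map $u\mapsto f(au)$ from the states on $[t]\setminus\{i\}$ to $P$ is onto, and hence bijective. So there is a permutation $\tau_{i,a}$ of $P$ with $f(au)=\tau_{i,a}f(o_iu)$ for all $u$. In particular,
\begin{equation}\label{eq:product}
f(\mathbf c)=\tau_{1,c_1}\cdots\tau_{t,c_t}\,p_0.
\end{equation}
For $i\ne j$, both $\tau_{i,a}\tau_{j,b}$ and $\tau_{j,b}\tau_{i,a}$ send $f(o_io_ju)$ to $f(abu)$. Since $t-2\ge r$, the values $f(o_io_ju)$ exhaust $P$. Thus $\tau_{i,a}$ and $\tau_{j,b}$ commute.

Let $G_J$ be generated by the $\tau_{i,a}$ with $i\in J$. By \eqref{eq:product}, it is transitive when $|J|\ge r$. Given $i$, choose disjoint sets $J,J'$ of size $r$ that avoid $i$. For $g\in G_{\{i\}}$, take $g'\in G_J$ with $g'p_0=gp_0$. Both $g$ and $g'$ commute with the transitive group $G_{J'}$, so they agree on all of $P$. Therefore $G_{\{i\}}\subseteq G_J$. As $G_{\{i\}}$ commutes with $G_J$, it is abelian.

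Hence $G=G_{[t]}$ is a transitive abelian permutation group, and $\pi(g)=gp_0$ is a bijection. Equation \eqref{eq:product} is the required representation.
\end{IEEEproof}

\begin{corollary}\label{cor:mds}
Let $k\ge2r+1$. A systematic $(k+r,q^k,r+1)_q$ code is $r$-order-free if and only if its parity vector is a bijective image of a checksum in an abelian group of order $q^r$. If such a code exists, $r\ge2$, and $p^a>1$ is the largest power of a prime $p$ dividing $q$, then
\begin{equation}\label{eq:arith}
\binom{k}{r-1}<p^{ar}.
\end{equation}
In particular, no such code with $r\ge2$ exists for $q\equiv2\pmod4$.
\end{corollary}

\begin{IEEEproof}
With the other data fixed, any $r$ data symbols are mapped bijectively to the parity vector. Theorem \ref{thm:exact} gives the first assertion.

For a character $\chi$ of $G$, let $\phi_i(\chi)$ be the average of $\chi(g_i(x))$ over $x\in\mathcal A$. For uniform data, the sum of any $r$ terms of the checksum is uniform on $G$. Hence a nontrivial $\chi$ has $\phi_i(\chi)\ne0$ for at most $r-1$ indices.

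Let $G_p$ be the quotient of $G$ of order $p^{ar}$, and let $|J|=r-1$. Since $p^{ar}$ does not divide $q^{r-1}$, the sum over $J$ is not uniform on $G_p$. Some nontrivial character of $G_p$ therefore has $\phi_i(\chi)\ne0$ for all $i\in J$. This character determines $J$, which proves \eqref{eq:arith}. Finally, for $r\ge2$,
\begin{equation*}
\binom{k}{r-1}\ge\binom{2r+1}{r-1}=\prod_{j=1}^{r-1}\frac{r+2+j}{j}\ge4\cdot2^{r-2}=2^r.
\end{equation*}
This excludes $p^a=2$.
\end{IEEEproof}

For fixed $k$ and $r$, MDS codes exist over every sufficiently large alphabet \cite{keevash}, and they all have the same ELP. The obstruction \eqref{eq:arith} is therefore invisible to bounds based on the ELP.

\begin{example}
The quasigroup conversion in \cite[Section VI-C]{ge} writes $(\cdots(p_1*p_2)*\cdots)*p_t$ over five symbols, where $p_i$ is the parity of stripe $i$. Each $p_i$ takes all five values, $0$ is an identity, and $1*1=0$. Suppose that this conversion is $1$-order-free for some $t\ge3$. Theorem \ref{thm:exact} gives a checksum in $\mathbb Z_5$. For $i=1,2$, choose codewords with parities $0$ and $1$, and let $\delta_i\ne0$ be the difference of their terms. Set all other parities to $0$. The identities $0*0=1*1$ and $0*1=1*0$ give $\delta_1=-\delta_2$ and $\delta_1=\delta_2$, a contradiction. Thus the read cost of one symbol depends on the order of merging.
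\end{example}

\section{Constructions Attaining the Bounds}\label{sec:constructions}

We show that the tradeoff in Theorem \ref{thm:main} is asymptotically tight, and that one short checksum cannot cover all inputs. Both constructions are binary systematic codes, specified by their write maps.

\subsection{Truncated Weights}

\begin{construction}\label{con:weights}
Let $t=jn$ and $1\le\kappa<n$. Divide $\mathbf c\in\{0,1\}^t$ into $j$ blocks of length $n$, with Hamming weights $w_1,\ldots,w_j$. Define
\begin{equation*}
f(\mathbf c)=(\min\{w_1,\kappa\},\ldots,\min\{w_j,\kappa\}).
\end{equation*}
\end{construction}

\begin{proposition}\label{prop:tight}
Construction \ref{con:weights} has $S(f)=(\kappa+1)^j$. If $f$ factors through a checksum in $G$ on a box that restricts fewer than $\kappa$ indices, then $|G|\ge(n-\kappa)^j$.
\end{proposition}

\begin{IEEEproof}
The truncated weights of a partial input determine its state, and $f$ takes $(\kappa+1)^j$ values. This proves the first claim.

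In the box, block $b$ has $a_b<\kappa$ fixed ones and $n_b>n-\kappa$ free positions. For $y\in\prod_b\{0,\ldots,n_b\}$, let $\mathbf c(y)$ have ones in the first $y_b$ free positions of block $b$, and zeros in its other free positions. Suppose that $\mathbf c(y)$ and $\mathbf c(y')$ have equal checksums and that $y_b>y_b'$ for some $b$. Change their common free ones to zeros. The checksums remain equal. In block $b$, the first word now has weight greater than $a_b$, and the second has weight $a_b<\kappa$. Their values under $f$ differ, a contradiction. Hence all $\mathbf c(y)$ have distinct checksums.
\end{IEEEproof}

Fix $0<\eta<1$ and put $\kappa=\lceil t^\eta\rceil$. For any $f$ with $\log S\le t^{o(1)}$, apply Theorem \ref{thm:main} with $Q=S$ and $K=\lfloor\kappa/(6001s^4\ell^3)\rfloor$. It gives a box that restricts fewer than $\kappa$ indices and has
\begin{equation*}
\log|G|\le(1/\eta+o(1))\log S.
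\end{equation*}
For Construction \ref{con:weights} with $j\le t^{o(1)}$ and $S=S(f)$, every such box requires $\log|G|\ge(1/\eta-o(1))\log S$. The factor $1/\eta$ is therefore optimal.

\subsection{The First Nonzero Position}

\begin{construction}\label{con:first}
For $\mathbf c\in\{0,1\}^t$, let $f(\mathbf c)$ be the least $i$ with $c_i=1$, and let $f(\mathbf 0)=0$.
\end{construction}

\begin{proposition}
Construction \ref{con:first} has $S(f)\le t+1$, but every checksum through which $f$ factors on all of $\{0,1\}^t$ is injective.
\end{proposition}

\begin{IEEEproof}
The first nonzero position of a partial input determines its state. If two distinct words have equal checksums, change their common ones to zeros. The resulting words are distinct, have disjoint supports, and still have equal checksums. Their values under $f$ differ.
\end{IEEEproof}

Thus the partition in Theorem \ref{thm:main} and the exceptional inputs in Theorem \ref{thm:typical} cannot be omitted.

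\section{Conclusion}\label{sec:conclusion}

A conversion that is cheap in every order of merging is, on each of few product sets, a function of an abelian checksum. When the read cost in bits is subpolynomial in $t$, fixing a vanishing fraction of the stripes makes the checksum asymptotically no longer than that cost. For MDS codes with $k\ge2r+1$ and cost exactly $r$, the representation holds for all data and restricts the alphabet size.

We have not optimized the polynomial bounds in Theorems \ref{thm:main} and \ref{thm:typical}. Our proofs use exact equivalence of partial inputs. Whether similar theorems hold for interactive conversions, or for conversions that may fail with small probability, is not settled here.

\end{document}
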